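# Locating Changes in Highly Dependent Data under Arbitrary Continuous Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

An unknown number of abrupt changes is to be located in a time series whose distribution also drifts continuously between the changes. The dependence is restricted only by ergodicity, and the drift need not be smooth. Khaleghi and Ryabko gave an almost surely consistent ranked list of change points for stationary segments with a known lower bound on their lengths. We remove both conditions. An algorithm that receives nothing but the data locates all changes with an error bounded in probability, in time $\mathcal O(n\log^2 n)$. If it is also given any bound on the modulus of continuity of the drift, it is almost surely consistent; the zero bound covers the stationary case. We prove that such a bound is necessary for almost sure consistency, even for binary data with a single change.

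## 1 Introduction

A sequence $\mathbf x=X_1,\dots,X_n$ consists of an unknown number $\kappa+1$ of segments, separated by *change points* $\pi_1<\dots<\pi_\kappa$. At a change point the process distribution jumps. Inside a segment it may move as well, but only continuously. Either kind of variation may affect any feature of the distribution, including dependence at long lags. The task is to find the jumps and ignore the drift.

Even without drift, $\kappa$ cannot be estimated from stationary ergodic data [18]. Khaleghi and Ryabko [10] therefore asked for a ranked list whose first $\kappa$ entries approximate the change points. Their main theorem provides such a list, with error $o(n)$ almost surely and in time $\mathcal O(n^2\operatorname{polylog}n)$. It requires stationary ergodic segments and a known lower bound $\lambda$ on their relative lengths.

**Motivation.** Guarantees based on ergodicity need long segments, and long segments are seldom exactly stationary. The usual protection against drift is to compare short adjacent blocks of data. Under ergodicity alone, however, no block length is safe. On blocks of length proportional to $n$, a steep drift can outweigh a small jump. On blocks of any prescribed length $o(n)$, frequencies need not converge uniformly along the sample, so the noise can imitate a jump. It is thus not evident that the problem has a solution.

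**Related Work.** A single change in ergodic data is treated in [6, 19]. After [10], Khaleghi and Ryabko estimated $\kappa$ from $\lambda$ and the number of distinct distributions [11], and dispensed with $\lambda$ when $\kappa$ is known [12]. The last paper allows gradual transitions of length $o(n)$, but each segment must still have a single limiting distribution.

Jumps on a varying background have been studied under quantitative assumptions. For independent errors see [15, 20]. Wu and Zhou [21] treat a piecewise smooth mean under geometrically decaying dependence. Casini and Perron [7] treat evolutionary spectra, and Ng et al. [16] treat time-varying autoregressions. Cai, Xu and Zhou [5] allow nonstationary, geometrically decaying dependence, with a piecewise constant marginal distribution. Such assumptions also permit tests for the presence of a change, which are impossible here. An error bounded in probability is the classical order for i.i.d. segments [8]; it is obtained in [4] for one change under decaying correlations. We know of no earlier result that separates jumps from drift without a rate condition on the dependence.

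Several of our ingredients are borrowed. The model follows the stationary approximations of Dahlhaus, Richter and Wu [22], and Lemma 1 is a variant of their law of large numbers. Characteristic functions are used for change points in [9, 5]. Greedy selection among multiscale intervals appears in [13], and following a singularity across scales goes back to [14]. Maximal inequalities are a standard route to bounded error, as in [2]. Our negative result combines a stagewise construction, in the spirit of [18], with the mechanism behind the divergence of moving ergodic averages [1, 3].

**Results.** We improve the main theorem of [10] as follows.

1. Under arbitrary continuous drift, with no input other than $\mathbf x$, the first $\kappa$ entries of our list are within $\mathcal O_P(1)$ observations of the change points.
2. Given any bound on the modulus of continuity of the drift, the list is in addition almost surely consistent. The zero bound gives the guarantee of [10], without $\lambda$ and in near-linear time.
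3. Over a family of concave moduli, almost sure consistency is attainable if and only if the family is equicontinuous at zero.

The third result also shows that any estimator with the guarantee of [10] or [12] fails, even in probability, under some Lipschitz drift. The first result therefore cannot come from a better analysis of those algorithms.

**Organization.** Section 2 fixes notation and Section 3 describes the model. Section 4 gives the algorithm, the two theorems and the ideas behind them. The proofs occupy Sections 5 and 6, and Section 7 lists open questions.

## 2 Notation and definitions

Observations are real. The distributional distance of [10] is built from indicators of cubes. A continuous drift can move an atom across the face of a cube, so we use continuous test functions instead.

Let $\beta_1,\beta_2,\dots$ list all finitely supported rational sequences. By inserting copies of the zero sequence, arrange that $\beta_j$ is supported on $1..j$ and that $\sum_l|\beta_{j,l}|\le j$. For $y\in\mathbb R^{\mathbb N}$ put
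$$\varphi_j(y):=\exp\big(\sqrt{-1}\,\langle\beta_j,y\rangle\big),\qquad \Phi(y):=\big(2^{-j}\varphi_j(y)\big)_{j\ge1}.$$
We write $\|\cdot\|$ for the $\ell^1$ norm, so that $\|\Phi(y)\|=1$. For process distributions $\rho,\rho'$ let $\rho\Phi:=\int\Phi\,d\rho$ and
$$d(\rho,\rho'):=\|\rho\Phi-\rho'\Phi\|\le2 .$$
This is a metric, because characteristic functions are continuous and determine the finite-dimensional distributions. We have
$$|\varphi_j(y)-\varphi_j(y')|\le\min\Big\{2,\ \sum_{l\le j}|\beta_{j,l}|\,|y_l-y_l'|\Big\}.\tag{1}$$
Since $\sum_j j2^{-j}=2$, any jointly defined processes $Y\sim\rho$ and $Y'\sim\rho'$ satisfy
$$d(\rho,\rho')\le2\sup_i\mathbb E|Y_i-Y_i'|.\tag{2}$$

Let $J:=\lceil\log_2n\rceil$. Let $\xi_i$ be the vector $\Phi(X_i,\dots,X_n,0,0,\dots)$ with its coordinates $j>J$ set to zero.

A *window* is a pair of integers $(t,h)$ with $h\in\{1,2,4,\dots\}$ and $h\le t\le n-h$. Its *zone* is $Z(t,h):=[t-2h,t+2h]$, and its *contrast* is
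$$\Delta(t,h):=\Big\|\sum_{i=t+1}^{t+h}\xi_i-\sum_{i=t-h+1}^{t}\xi_i\Big\|\le2h .$$
Let $H$ be the largest power of two not exceeding $\sqrt n$. The *persistence* of $t\in1..n-1$ is
$$\Psi(t):=\min_{H\le g\le n}\ \frac1g\,\max_{h\le g}\Delta(t,h)\ \in[0,2],\tag{3}$$
where $g$ ranges over powers of two and $(t,h)$ over windows.

We use two classical theorems [17] about a bounded stationary sequence $(D_i)_{i\in\mathbb Z}$. Both also hold with time reversed.

- *Ergodic theorem.* The averages $m^{-1}\sum_{i=1}^mD_i$ converge almost surely to a variable with mean $\mathbb ED_0$. The limit is constant if the sequence is ergodic.
- *Maximal inequality.* If $D_i\ge0$, then $\mathbb P\big(\sup_m m^{-1}\sum_{i=1}^mD_i>a\big)\le\mathbb ED_0/a$.

The *upper density* of $A\subseteq\mathbb N$ is $\limsup_m|A\cap[1,m]|/m$.

## 3 Problem Formulation

Fix unknown $\kappa\ge1$ and $0=\theta_0<\theta_1<\dots<\theta_{\kappa+1}=1$. Put
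$$\pi_k:=\lfloor n\theta_k\rfloor,\qquad I_k:=[\theta_{k-1},\theta_k],\qquad\lambda_{\min}:=\min_k(\theta_k-\theta_{k-1}).$$

**Definition 1** (Model). A model consists of real random variables $Y_i^k(u)$, for $k\in1..\kappa+1$, $i\in\mathbb Z$ and $u\in I_k$, on one probability space, with the following properties.

- **(A1)** For each $k$, the joint law of $(Y_i^k(u))_{i,u}$ is invariant under $i\mapsto i+1$. For each $u$, the process $(Y_i^k(u))_i$ is ergodic; its distribution is denoted by $\rho_u^k$.
- **(A2)** For each $k$ and $u\in I_k$, with probability one $Y_0^k(v)\to Y_0^k(u)$ as $v\to u$. The null set may depend on $u$.
- **(A3)** $\delta:=\min_{k\in1..\kappa}d(\rho^k_{\theta_k},\rho^{k+1}_{\theta_k})>0$.

The sample of length $n$ is
$$X_i:=Y^k_{i-\pi_{k-1}}(i/n),\qquad\pi_{k-1}<i\le\pi_k .\tag{4}$$

The segments may depend on one another in any way, and no moments are assumed. The model is *drift-free* if $Y_i^k(u)$ does not depend on $u$. This is the setting of [10], as formalized in [12]; indexing by $\mathbb Z$ loses nothing, since stationary processes extend to negative times.

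Conditions (A1) and (A2) hold for $Y_i(u)=G(u,U_i,U_{i-1},\dots)$ whenever $(U_i)$ is stationary ergodic and $G$ is measurable and continuous in $u$. This includes arbitrary continuous trends, scales and moving-average coefficients. They also hold for the thresholded irrational rotations used in [10], with a continuously moving threshold.

By (A1), (A2) and (1), the map $u\mapsto\rho_u^k$ is continuous on $I_k$. Hence
$$\omega_0(a):=\max_k\ \sup\{d(\rho_u^k,\rho_v^k):u,v\in I_k,\ |u-v|\le a\}$$
tends to zero with $a$. A *modulus* is a nondecreasing function $\omega:[0,1]\to[0,\infty)$ with $\lim_{a\to0}\omega(a)=0$. The drift is *bounded by* $\omega$ if $\omega_0\le\omega$.

**Definition 2** (Consistency). An estimator is a measurable map from samples to lists of time indices. Let $\hat\pi_{(1)}\le\dots\le\hat\pi_{(\kappa)}$ be the first $\kappa$ entries of the list, sorted, and let
$$\mathcal E_n:=\max_{k\in1..\kappa}|\hat\pi_{(k)}-\pi_k| .$$
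Set $\mathcal E_n:=n$ if the list has fewer than $\kappa$ entries.

- The estimator is *strongly consistent* if $\mathcal E_n/n\to0$ almost surely.
- It is *weakly consistent* if $\mathcal E_n/n\to0$ in probability.
- It has *bounded error* if, for every deterministic sequence $b_n\to\infty$, we have $\mathbb P(\mathcal E_n>b_n)\to0$, and almost surely the set $\{n:\mathcal E_n>b_n\}$ has upper density zero.

Strong consistency is the notion used in [10]. Bounded error implies $\mathcal E_n=\mathcal O_P(1)$, and hence weak consistency.

## 4 Theoretical Results

The algorithm scores every window and selects the best one whose zone avoids the estimates found so far. It then descends through smaller windows until one index remains.

---

**Algorithm 1** Ranking the change points

**input:** $\mathbf x=X_{1..n}$; optionally, a modulus $\omega$.

**1. Score every window:**
$$s(t,h):=\begin{cases}\Delta(t,h)-h\,\omega(h/n)&\text{if $\omega$ is given,}\\ \Delta(t,h)\,\Psi(t)\,\mathbb I\{h\le H\}&\text{otherwise.}\end{cases}$$

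**2. Starting from an empty list, repeat $J$ times:**

- **i. Select** a window $(t,h)$ of highest score among those whose zone contains no entry of the list. Stop if there is none.
- **ii. Descend.** While $h>1$, replace $(t,h)$ by a window $(t',h')$ of highest score subject to $h'<h$ and $Z(t',h')\subseteq Z(t,h)$.
- **iii. Append** $t$ to the list.

**return:** the list. Ties are broken in a fixed order.

---

**Theorem 1.** *For every model the following hold.*

*(i) If the drift is bounded by a modulus $\omega$, then $\mathrm{Alg1}(\mathbf x,\omega)$ is strongly consistent and has bounded error.*

*(ii) Whatever the drift, $\mathrm{Alg1}(\mathbf x)$ has bounded error.*

Strong consistency cannot be added to part (ii). For a nonempty family $\Omega$ of concave moduli, let $\mathcal M(\Omega)$ be the class of models whose drift is bounded by some member of $\Omega$.

**Theorem 2.** *An estimator that is strongly consistent on all of $\mathcal M(\Omega)$ exists if and only if*
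$$\lim_{a\to0}\ \sup_{\omega\in\Omega}\omega(a)=0.\tag{5}$$
*More precisely, suppose that (5) fails. Let an estimator be weakly consistent on all binary models in $\mathcal M(\Omega)$ with $\kappa=1$ and $\lambda_{\min}\ge1/6$. Then there is a binary drift-free model with $\kappa=1$ and $\theta_1=1/2$ on which $\limsup_n\mathcal E_n/n\ge1/8$ almost surely.*

For example, (5) fails for $\Omega=\{a\mapsto La:L>0\}$, which describes Lipschitz drift with an unknown constant.

**Remark 3** (Computational complexity). Count arithmetic operations and evaluations of elementary functions at unit cost. The vectors $\xi_i$ and their prefix sums take $\mathcal O(nJ^2)$ operations. Each of the $\mathcal O(nJ)$ contrasts then takes $\mathcal O(J)$, and so does each $\Psi(t)$. One round of Step 2 takes $\mathcal O(nJ)$, because the zones shrink geometrically. The total is $\mathcal O(n\log^2n)$.

Informally, part (ii) holds for the following reason. Away from the change points, a large normalized contrast can come from drift or from noise. Drift contributes little at scales below a small fixed fraction of $n$. Noise contributes little at any fixed fraction of $n$, once $n$ is large. So there is a scale at which both are small. We cannot tell which scale it is, but the minimum in (3) includes it.

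At a change point, no scale should have a small contrast. This requires control of unboundedly many scales with no rate of convergence. The maximal inequality supplies that control, because it is needed at only $\kappa$ locations. The same control keeps the descent near the change point until the window has bounded size.

## 5 Proof of Theorem 1

We first bound the noise, both over the whole sample and near the change points. We then give deterministic conditions under which Step 2 succeeds, and check them for the two scores.

Throughout, $n\ge2/\lambda_{\min}$, so every segment has length at least $\Lambda:=\lambda_{\min}n/2$. For $i$ in segment $k$ let $\mu_i:=\rho^k_{i/n}\Phi$. Define
$$W(t):=\sum_{i\le t}(\xi_i-\mu_i),\qquad\nu_n:=4\max_{0\le t\le n}\|W(t)\| .$$

Fix a segment $k$, a point $u\in I_k$ and a radius $a\in(0,1]$. Put
$$\zeta_i:=\Phi\big(Y_i^k(u),Y^k_{i+1}(u),\dots\big)-\rho_u^k\Phi,\qquad e_i:=\sup_{v\in I_k\cap\mathbb Q,\ |v-u|\le a}|Y_i^k(v)-Y_i^k(u)|,$$
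$$D_i=D_i(u,a):=\sum_{j\ge1}2^{-j}\min\Big\{2,\ j\max_{0\le l<j}e_{i+l}\Big\}.$$
The sequence $(\zeta_i,D_i)$ is bounded and stationary. By (A2) and dominated convergence, $\mathbb ED_0(u,a)\to0$ as $a\to0$. The forward and backward averages of $\zeta_i$ tend to zero in norm almost surely. This follows from the ergodic theorem in each coordinate, since coordinate $j$ is bounded by $2^{1-j}$.

Suppose that the block $p+1..q$ lies in segment $k$ and that $|i/n-u|\le a$ throughout it. Writing $i':=i-\pi_{k-1}$, we have
$$\|W(q)-W(p)\|\le\Big\|\sum_{i=p+1}^q\zeta_{i'}\Big\|+\sum_{i=p+1}^qD_{i'}+(q-p)\,\omega_0(a)+3.\tag{6}$$
To see this, first undo the truncation of the $\xi_i$, at a total cost of at most $n2^{-J}\le1$. The coordinates $j\le q-i+1$ of the $i$th vector involve only observations in the block. By (1), replacing these observations by their values at $u$ costs at most $D_{i'}$. The other coordinates cost at most $2\cdot2^{-(q-i+1)}$, which sums over $i$ to at most $2$. Finally, $\|\mu_i-\rho_u^k\Phi\|\le\omega_0(a)$.

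**Lemma 1.** *Almost surely, $\nu_n/n\to0$.*

*Proof.* Fix $\varepsilon>0$. For each $k$ and $u\in I_k$ choose $a(u)>0$ with $\mathbb ED_0(u,a(u))+\omega_0(a(u))\le\varepsilon$. By compactness, each $(\theta_{k-1},\theta_k]$ splits into finitely many half-open intervals $A$, each contained in $[u_A-a(u_A),u_A+a(u_A)]$ for some $u_A\in I_k$.

Write $W(t)$ as the sum of its increments over the blocks $\{i\le t:i/n\in A\}$, and apply (6) to each. The first term of (6) is at most $2\max_{m\le n}\|\sum_{i=1}^m\zeta_i\|$, which is $o(n)$ almost surely. The second is at most $\sum_{i/n\in A}D_{i'}$, a difference of two initial partial sums. Divided by $n$, it converges almost surely to $|A|\bar D_A$, where $\bar D_A$ is the limit of the averages of $D_i(u_A,a(u_A))$. Therefore
$$\limsup_n\frac{\nu_n}{4n}\le\sum_A|A|\big(\bar D_A+\omega_0(a(u_A))\big)\quad\text{a.s.}$$
The right side has mean at most $\varepsilon$, and $\varepsilon$ is arbitrary. ∎

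Call a sequence of events $(G_n)$ *$\eta$-typical* if $\mathbb P(G_n^c)\le\eta$ for all $n$ and the upper density of $\{n:G_n\text{ fails}\}$ has mean at most $\eta$. The intersection of two $\eta/2$-typical sequences is $\eta$-typical.

**Lemma 2.** *For all $\varepsilon,\eta>0$ there are constants $\gamma\in(0,\lambda_{\min}/8]$ and $R\ge2$, and an $\eta$-typical sequence $(G_n)$, such that $\omega_0(\gamma)\le\varepsilon$ and, on $G_n$,*
$$\|W(t)-W(\pi_k)\|\le\varepsilon\max\{|t-\pi_k|,R\}\quad\text{for all }k\in1..\kappa\text{ and }|t-\pi_k|\le\gamma n .$$

*Proof.* Let $K:=1+2/\lambda_{\min}$ and $\eta':=\eta/(4\kappa K)$. Choose $\gamma\le\lambda_{\min}/8$ such that $\omega_0(\gamma)\le\varepsilon/4$, and such that $\mathbb ED_0(\theta_k,\gamma)\le\varepsilon\eta'/4$ for both segments adjacent to each $\theta_k$.

Consider the left side of $\pi_k$, that is, segment $k$ with $u=\theta_k$ and $a=\gamma$. For $r\in\mathbb Z$ let $F_r$ be the event that
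$$\sum_{i=r-m+1}^rD_i\le\frac{\varepsilon m}4\ \text{ for all }m\ge1,\qquad\Big\|\sum_{i=r-m+1}^r\zeta_i\Big\|\le\frac{\varepsilon m}4\ \text{ for all }m\ge M .$$
The indicators of the $F_r$ form a stationary sequence. By the maximal inequality and the ergodic theorem, $\mathbb P(F_r^c)\le2\eta'$ for a large enough constant $M\ge12/\varepsilon$.

Let $n_k:=\pi_k-\pi_{k-1}$. On $F_{n_k}$, inequality (6) gives $\|W(\pi_k)-W(\pi_k-m)\|\le\varepsilon m$ for $M\le m\le\gamma n$. For $m<M$ this norm is at most $2M$. So $R:=\max\{2,2M/\varepsilon\}$ suffices.

For the right side of $\pi_k$, use the sums over $i=1..m$ in segment $k+1$. This gives a single event, not depending on $n$, of probability at least $1-2\eta'$. Take one $M$ for all $2\kappa$ sides, and let $G_n$ be the intersection of the $2\kappa$ events. Then $\mathbb P(G_n^c)\le4\kappa\eta'\le\eta$.

Finally, $0\le n_k\le n$ and $|n_k-n(\theta_k-\theta_{k-1})|<1$. Thus $n_k$ takes any given value for at most $K$ values of $n$. The upper density of $\{n:F_{n_k}\text{ fails}\}$ is therefore at most $K$ times that of $\{r\ge1:F_r\text{ fails}\}$. By the ergodic theorem, the latter has mean at most $2\eta'$. Summing over the sides gives at most $4\kappa K\eta'=\eta$. ∎

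A window $(t,h)$ *covers* $\pi_k$ if $|t-\pi_k|<h$. In that case
$$[\pi_k-h,\pi_k+h]\subseteq Z(t,h)\subseteq[\pi_k-3h,\pi_k+3h].\tag{7}$$
A window is *clean* if it covers none of $\pi_1,\dots,\pi_\kappa$. The indices $t-h+1..t+h$ then lie in one segment.

**Lemma 3.** *Let $J\ge\kappa$, $b\ge2$ and $\tau\in\mathbb R$, and let $h_0$ be a power of two with $3b\le h_0\le\Lambda/4$. Suppose that:*

- **(S1)** *every window $(t,h)$ with score above $\tau$ covers a change point and has $h\ge3b$;*
- **(S2)** *$s(\pi_k,h_0)>\tau$ for every $k\in1..\kappa$;*
- **(S3)** *for every $k\in1..\kappa$ and every power of two $h\in[b,h_0]$, the score $s(\pi_k,h/2)$ exceeds that of every clean window whose zone lies in $[\pi_k-3h,\pi_k+3h]$.*

*Then $\mathcal E_n\le3b$.*

*Proof.* Suppose inductively that the first $j<\kappa$ entries are within $3b$ of $j$ distinct change points. Call the other change points *free*. We show that the next entry is within $3b$ of a free one.

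A free $\pi_k$ is at distance at least $\Lambda-3b>2h_0$ from every entry. So $(\pi_k,h_0)$ is eligible in Step 2.i, and by (S2) the selected window has score above $\tau$.

The zones visited in this round are nested, so none of them contains an earlier entry. By (S1) and (7), every visited window with score above $\tau$ therefore covers a free change point. In particular, the selected window does.

Now let a visited window $(t,h)$ with $h\ge b$ cover a free $\pi_k$. We claim that its successor also covers a free change point.

- If $h>h_0$, then $2h_0\le h$, so by (7) the window $(\pi_k,h_0)$ is eligible in Step 2.ii. The successor has score above $\tau$, and the claim follows.
- If $h\le h_0$, then by (7) the window $(\pi_k,h/2)$ is eligible, and every eligible zone lies in $[\pi_k-3h,\pi_k+3h]$. By (S3) the successor is not clean. Since $3h<\Lambda$, it covers $\pi_k$.

Hence the first visited window with $h<b$ covers a free change point. The new entry lies in the zone of this window, so by (7) it is within $3b$ of that change point. This completes the induction. As $6b<\Lambda$, sorting the first $\kappa$ entries preserves their matching with the change points. ∎

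*Proof of Theorem 1.* Let $N(t,h):=\|W(t+h)-2W(t)+W(t-h)\|\le\nu_n$. Pairing $\mu_i$ with $\mu_{i-h}$ gives
$$\Delta(t,h)\le h\,\omega_0(h/n)+N(t,h)\quad\text{for clean }(t,h).\tag{8}$$
Comparing each $\mu_i$ with $\rho^k_{\theta_k}\Phi$ or $\rho^{k+1}_{\theta_k}\Phi$ gives
$$\Delta(\pi_k,h)\ge h\big(\delta-2\omega_0(h/n)\big)-N(\pi_k,h)\quad\text{for }h\le\Lambda.\tag{9}$$
On the event $G_n$ of Lemma 2,
$$N(t,h)\le4\varepsilon r\quad\text{if }[t-h,t+h]\subseteq[\pi_k-r,\pi_k+r]\text{ and }R\le r\le\gamma n.\tag{10}$$

We work on the almost sure event of Lemma 1, and the meaning of "large $n$" may depend on the outcome. To prove bounded error it suffices to establish the following statement.

> **(★)** For every $\eta>0$ there are a constant $B$ and an $\eta$-typical sequence $(G_n)$ such that, almost surely, $G_n\cap\{\mathcal E_n>B\}$ occurs for only finitely many $n$.

Indeed, for $b_n\to\infty$ this bounds by $\eta$ both $\limsup_n\mathbb P(\mathcal E_n>b_n)$ and the mean upper density of $\{n:\mathcal E_n>b_n\}$.

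**Part (i).** Choose $\gamma_0\in(0,\lambda_{\min}/8]$ with $\omega(\gamma_0)\le\delta/6$. Let $h_0$ be the largest power of two not exceeding $\gamma_0n$, and let $\tau:=\delta h_0/4$. Since $\omega_0\le\omega$, inequalities (8) and (9) give
$$s(t,h)\le N(t,h)\ \text{ for clean }(t,h),\qquad s(\pi_k,h)\ge\frac{\delta h}2-N(\pi_k,h)\ \text{ for }h\le h_0.\tag{11}$$
Let $b\ge2$ be any quantity that is $o(n)$. For large $n$ we have $\nu_n<\tau$ and $3b\le\tau/2\le h_0\le\Lambda/4$. Then (11) and the bound $s(t,h)\le2h$ imply (S1) and (S2).

Take $b:=2+8\nu_n/\delta$. For $h\ge b$ we have $\delta h/4-\nu_n>\nu_n$, so (11) also gives (S3). By Lemma 3, $\mathcal E_n\le6+24\nu_n/\delta$ for large $n$. This proves strong consistency.

For (★), apply Lemma 2 with $\varepsilon:=\delta/100$. Decrease $\gamma_0$ so that $3\gamma_0\le\gamma$, and take $b:=R$. Let $b\le h\le h_0$. On $G_n$, inequalities (11) and (10) with $r=3h$ show that the clean windows in (S3) have score at most $12\varepsilon h$, whereas
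$$s(\pi_k,h/2)\ge\delta h/4-12\varepsilon h=13\varepsilon h .$$
Thus (S3) holds, and Lemma 3 gives (★) with $B=3R$.

**Part (ii).** We apply Lemma 2 twice, first to bound the scores of the change points from below and then to bound those of clean windows from above.

*Scores at the change points.* Apply Lemma 2 with parameters $\delta/12$ and $\eta/2$, obtaining $\gamma_1$, $R_1$ and $(G_n^1)$. On $G_n^1$, inequalities (9) and (10) give
$$\Delta(\pi_k,h)\ge\delta h/2\qquad\text{for }R_1\le h\le\gamma_1n .$$
For large $n$ we have $R_1\le H\le\gamma_1n$. Given a power of two $g\in[H,n]$, let $h$ be the largest power of two not exceeding $\min\{g,\gamma_1n\}$. Then $h\ge H$ and $h\ge\gamma_1g/2$. It follows that $\Psi(\pi_k)\ge\delta\gamma_1/4$, and so
$$s(\pi_k,h)\ge c_1h\quad\text{for }R_1\le h\le H,\qquad\text{where }c_1:=\delta^2\gamma_1/8.\tag{12}$$

*Scores of clean windows.* Apply Lemma 2 with parameters $\varepsilon:=c_1/100$ and $\eta/2$, obtaining $\gamma$, $R$ and $(G_n^2)$. Work on $G_n:=G_n^1\cap G_n^2$, with $n$ so large that $R\le H\le\gamma n/4$ and $\nu_n\le\varepsilon\gamma n/4$. We claim that
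$$s(t,h)\le\tau:=34\varepsilon H\quad\text{for every clean }(t,h).\tag{13}$$
We may assume $h\le H$, since otherwise the score is zero. Let $r$ be the distance from $t$ to the nearest change point.

If $r<H$, then (8) and (10) with radius $2H$ give $\Delta(t,h)\le9\varepsilon H$. As $\Psi\le2$, this proves (13).

If $r\ge H$, let $g$ be the largest power of two not exceeding $\min\{r,\gamma n/2\}$. Then $g\ge H$, and every window $(t,h')$ with $h'\le g$ is clean. Its noise is bounded as follows.

- If $r\le\gamma n/2$, then $r<2g$, and (10) with radius $2r$ gives $N(t,h')\le16\varepsilon g$.
- If $r>\gamma n/2$, then $g>\gamma n/4$, and $N(t,h')\le\nu_n\le\varepsilon g$.

In both cases (8) gives $\Delta(t,h')\le17\varepsilon g$ for all $h'\le g$. Hence $\Psi(t)\le17\varepsilon$. Since $\Delta(t,h)\le2H$, (13) follows.

*Conclusion.* Take $h_0:=H$ and $b:=\max\{R,2R_1\}$. For large $n$ we have $3b\le\min\{H,\tau/4\}$ and $H\le\Lambda/4$. Condition (S1) follows from (13) and the bound $s(t,h)\le4h$. Condition (S2) follows from (12), because $c_1=100\varepsilon$.

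For (S3), let $h\in[b,H]$ be a power of two, and let $(t,h')$ be clean with zone in $[\pi_k-3h,\pi_k+3h]$. Then $4h'\le6h$, and so $h'\le h$. By (8), (10) and (12),
$$s(t,h')\le2(\varepsilon h+12\varepsilon h)<50\varepsilon h\le s(\pi_k,h/2).$$
Lemma 3 now gives (★) with $B=3b$. ∎

## 6 Proof of Theorem 2

If (5) holds, then $\min\{2,\sup_{\omega\in\Omega}\omega\}$ is a modulus that bounds the drift of every model in $\mathcal M(\Omega)$. Theorem 1(i) applies.

Suppose that (5) fails. Then there is $c\in(0,1/2]$ such that, for each $a\in(0,1]$, some $\omega\in\Omega$ has $\omega(a)\ge2c$. By concavity and monotonicity, this $\omega$ satisfies $\omega(y)\ge2c\min\{1,y/a\}$. So $\mathcal M(\Omega)$ contains every model for which
$$\omega_0(y)\le2\min\{c,Ly\}\quad\text{for some }L<\infty\text{ and all }y.\tag{14}$$
This includes all drift-free models, so it remains to prove the last assertion of the theorem.

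Fix an estimator as in that assertion. We build a stationary process containing rare sawteeth, each a gradual rise followed by a drop. For certain $n$, the top of one tooth meets the true change point and hides it, while the preceding tooth imitates a change.

**The target model.** Let $\varepsilon_j:=2^{-j-2}$ for $j\ge1$. Let $\psi_j$ be the function of period $1$ with
$$\psi_j(y):=c\max\{0,\ 1-(1-y)/\varepsilon_j\},\qquad0<y\le1 .$$
Set $p_0:=1$. Primes $p_j\ge2p_{j-1}/\varepsilon_j$ will be chosen inductively. Let $T_j$ be uniform on $0..p_j-1$, and let $U_i,U_i'$ be uniform on $[0,1]$, all independent. Put
$$V_i^j:=\psi_j\Big(\frac{i-T_j}{p_j}\Big),\qquad S_i^j:=\max_{l\le j}V_i^l,\qquad S^0_i:=0,\qquad S_i:=\sup_lV_i^l .$$
The target model has $\theta_1=1/2$ and
$$Y_i^1:=\mathbb I\{U_i\le\tfrac14+S_i\},\qquad Y_i^2:=\mathbb I\{U_i'\le\tfrac14+c\}.$$

The time shift acts on $(T_j)_j$ as a translation of the compact group $\prod_j\mathbb Z/p_j\mathbb Z$. By the Chinese remainder theorem this translation has a dense orbit, so it is ergodic for Haar measure. Its product with an i.i.d. shift is also ergodic (see [17] for both facts). Thus $Y^1$ is stationary ergodic.

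The sequence $V^j$ is nonzero on $\lceil\varepsilon_jp_j\rceil$ consecutive residues modulo $p_j$. Hence $\mathbb P(S_0\ne0)\le\sum_j2\varepsilon_j=1/2$, so $\mathbb ES_0\le c/2$ and (A3) holds. Likewise,
$$\mathbb P\big(S_i\ne S_i^j\text{ for some }i\in1..2p_j\big)\le\sum_{l>j}\Big(\varepsilon_l+\frac{2p_j}{p_l}\Big)\le2^{-j-1}.\tag{15}$$

**Auxiliary models.** Suppose $p_1,\dots,p_{j-1}$ have been chosen, and let $\Pi$ be their product. Then $S^{j-1}$ has period $\Pi$. For $x\in[1/2,1)$ define
$$\theta^x:=\frac{x}{2(1+x)}\in\Big[\frac16,\frac14\Big),\qquad g_x(u):=\begin{cases}\psi_j\big(2(1+x)u-x\big),&0\le u\le1/2,\\ c,&1/2<u\le1.\end{cases}$$
The function $g_x$ takes values in $[0,c]$. Its only discontinuity is a drop from $c$ to $0$ at $\theta^x$, and it is Lipschitz on each side of that point.

For $r\in0..\Pi-1$, consider the model with $\kappa=1$, $\theta_1=\theta^x$ and
$$Y_i^1(u):=\mathbb I\{U_i\le\tfrac14+\max(S_i^{j-1},g_x(u))\},\qquad Y_i^2(u):=\mathbb I\{U_i'\le\tfrac14+\max(S_{i+r}^{j-1},g_x(u))\}.$$
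In $Y^2$ we read $g_x(\theta^x)$ as its right limit $0$. Condition (A1) holds as above. Condition (A2) holds because, for fixed $u$, the uniform variable almost surely differs from its threshold. Condition (A3) holds because the mean drops by at least $c/2$ at $\theta^x$. By (2), the model satisfies (14). The estimator is therefore weakly consistent on it. None of these models depends on $p_j$.

Let $Q_{x,n}$ be the law of $n$ bits which, given $S^{j-1}$, are independent with means
$$\tfrac14+\max\big(S_i^{j-1},g_x(i/n)\big),\qquad i=1..n.\tag{16}$$
This is the law of the sample of length $n$ in the auxiliary model with $r\equiv\lfloor n\theta^x\rfloor\pmod\Pi$.

Let $C_n\subseteq\{0,1\}^n$ be the set of samples on which the estimator's first entry exists and is at most $3n/8$. There are finitely many values of $r$, so weak consistency gives $Q_{x,n}(C_n^c)\to0$ for each $x$. This probability is measurable in $x$ by (16). By dominated convergence,
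$$\chi_j(p):=\int_{1/2}^1Q_{x,n(x,p)}\big(C_{n(x,p)}^c\big)\,dx\ \xrightarrow[p\to\infty]{}\ 0,\qquad n(x,p):=2(\lfloor xp\rfloor+p).$$
Choose a prime $p_j\ge2p_{j-1}/\varepsilon_j$ with
$$\chi_j(p_j)+\frac2{\varepsilon_j\sqrt{p_j}}\le2^{-j-1}.\tag{17}$$

**Comparison.** Write $p=p_j$. Condition on $T_j=T$, where $T\ge p/2$, and put $n:=2(T+p)$. Consider the target sample of length $n$ with $S$ replaced by $S^j$. Given $S^{j-1}$, its bits are independent, with means
$$\tfrac14+\max\big(S_i^{j-1},\psi_j(y_i)\big)\ \text{ for }i\le n/2,\qquad\tfrac14+c\ \text{ for }i>n/2,\tag{18}$$
where $y_i:=(i-T)/p$.

Take any $x\in[T/p,(T+1)/p)$. The function $x\mapsto n\theta^x$ equals $T$ at $T/p$, and its derivative lies in $(0,p]$ on this interval. Hence $\lfloor n\theta^x\rfloor=T$. For $i\le n/2$, the argument of $\psi_j$ in (16) is $y_i':=2(1+x)i/n-x$, and
$$|y_i'-y_i|=|(x-T/p)(2i/n-1)|\le1/p .$$
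Both $y_i$ and $y_i'$ lie in $(-1,0]$ when $i\le T$, and both lie in $(0,1]$ when $T<i\le n/2$. On each of these intervals $\psi_j$ is Lipschitz with constant $c/\varepsilon_j$. So the means (16) and (18) differ by at most $1/(2\varepsilon_jp)$ at the fewer than $2p$ indices $i\le n/2$, and agree elsewhere.

For $q,q'\in[1/4,3/4]$, the Kullback–Leibler divergence between the corresponding Bernoulli laws is at most
$$\frac{(q-q')^2}{q'(1-q')}\le\frac{16}3(q-q')^2 .$$
The divergence between the two conditional laws is thus at most $8/(3\varepsilon_j^2p)$. By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, their total variation distance is at most $2/(\varepsilon_j\sqrt p)$. The same bound holds after averaging over $S^{j-1}$.

**Conclusion.** Let $m_j:=2(T_j+p_j)$. Let $A_j$ be the event that $T_j\ge p_j/2$ and the target sample of length $m_j$ lies outside $C_{m_j}$. Integrate the comparison over $x\in[T/p,(T+1)/p)$, an interval of length $\mathbb P(T_j=T)$, and sum over $T\ge p/2$. Then restore $S$ in place of $S^j$ using (15). With (17), this gives
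$$\mathbb P(A_j)\le\chi_j(p_j)+\frac2{\varepsilon_j\sqrt{p_j}}+2^{-j-1}\le2^{-j}.$$
So almost surely only finitely many $A_j$ occur. The events $\{T_j\ge p_j/2\}$ are independent and have probability at least $1/3$, so almost surely infinitely many of them occur.

It follows that, almost surely, for infinitely many $j$ the first entry at sample size $m_j$ is at most $3m_j/8$. The change point is then at $m_j/2$. Hence $\limsup_n\mathcal E_n/n\ge1/8$. ∎

## 7 Outlook

Abrupt changes in ergodic data can be ranked and located without stationary segments, and without knowledge of their number, their spacing or the speed of the drift. Knowledge of the drift matters only for almost sure convergence along all sample sizes, where Theorem 2 identifies what must be known.

The guarantees are asymptotic for each fixed model, and we have not studied finite-sample performance. We do not know whether Theorem 1(ii) remains true when (A2) is weakened to continuity in probability. It would also be interesting to decide whether a continuous drift can be distinguished from a moving boundary between regimes in ergodic random fields.
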